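\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cL}{{\cal L}}

\begin{document}
\title{Scale-free functional networks of a critical neural field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\it A functional network joins two sites when the empirical correlation of their activities
exceeds a threshold $\rho$. Networks obtained in this way from fMRI data are reported to be
scale-free with exponent close to $2$. The winner-take-all model of Piekniewski and Schreiber
reproduces this exponent for a substitute, the charge-flow graph. We prove power laws for the
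correlation graph itself, in a different model: the stationary Langevin dynamics of a gradient
energy on $\Z^2$, with any even, uniformly convex $C^3$ potential having bounded second and third
derivatives. The activity is recorded for time $T\to\infty$ in a square of $T^a$ sites, with $a>1$
and $\rho$ fixed. The rescaled degree distribution converges to an explicit law which does not
depend on the potential and has exponent $1+1/(2\lambda_1(1-\rho))$, where $\lambda_1\approx0.783$
is the top eigenvalue of a logarithmic kernel. Below an explicit size exponent $a_c$ this power
law extends almost to the maximal degree. Above $a_c$ hubs appear on a much higher degree scale,
and around that scale the exponent equals $2$ for every threshold. For large enough $a$ these hubs
carry almost all edges. For $a<a_c$, when the limit degree has finite mean, we also express the
limit spectrum through the Bessel function $J_1$. In contrast, in the same limit the planar Ising
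model, at or above its critical temperature, has a functional network of bounded degree.}

\paragraph{Keywords:} functional networks, scale-free graphs, criticality, gradient dynamics,
$1/f$ noise, spectra of random graphs.

\paragraph{MSC:} 60K35; 05C80; 60F05; 92C20

\section{Introduction and motivations}
The functional network of a brain is built by recording the activity of many sites and joining two
sites whenever the Pearson correlation of their time series exceeds a threshold. Applying this
recipe to fMRI data, Egu\'iluz et al. (2005) found degree distributions decaying like
$k^{-\gamma}$, with $\gamma$ between $2.0$ and $2.2$ for thresholds between $0.6$ and $0.8$. They
also found a large clustering coefficient, nearly independent of the degree, and a tendency of
neighbours to have similar degrees. See Masuda et al. (2023) for a survey of correlation networks.

Two explanations of these findings are our starting point. Piekniewski \& Schreiber (2008)
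introduced a spin glass whose neurons exchange charge. They argued that it follows a
winner-take-all dynamics and that its charge-flow graph has exponent $2$, and Schreiber (2008)
proved limit theorems for the spectra of the winner-take-all graphs. The edges of these graphs,
however, count transfers of charge, whereas the experiment measures correlations. The other
explanation is criticality. Fraiman et al. (2009) applied the experimental recipe to simulations of
the planar Ising model and, at the critical temperature, obtained networks very similar to those of
the brain. This concerns the right object but, as Schreiber points out, it is not rigorous. So the
question behind both lines of work remains. Can a homogeneous, locally coupled dynamics be proved
to have a scale-free correlation graph, and where would the exponent $2$ come from?

We answer this for a class of noisy networks on a planar sheet. As in the model of Piekniewski and
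Schreiber, the activities are unbounded and the energy depends only on their differences. Our
couplings, though, are smooth, excitatory and of nearest-neighbour range, and we make no claim
about their spin glass. The resulting field is massless, hence critical without any tuning, and
each site emits $1/f$ noise. At a fixed threshold and for long recordings we find two power laws.
The first comes from genuine short-range correlations, and its exponent depends on the threshold.
The second appears only in sufficiently large systems and holds around one degree scale. It comes
from accidental correlations between distant sites, and its exponent is exactly $2$. We also show
that criticality alone is not enough: in the same limit the critical Ising model gives bounded
degrees.

That thresholding can create structure is well documented. Accidental correlations between slowly
varying series go back to Yule (1926). Bialonski, Wendler \& Lehnertz (2011) observed that degrees
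reflect the low-frequency content of the signals, and Pal, Seligman \& Escobar (2018) observed
approximate power laws for independent random walks. Hlinka, Hartman \& Palu\v{s} (2012) and
Cantwell et al. (2020) discuss related effects, and Hero \& Rajaratnam (2012) prove Poisson limits
for hubs when the samples are independent in time. The exponent $2$ is known to arise when vertices
carry exponential weights and are joined if the sum of the weights is large (Caldarelli et al.,
2002); our second power law comes from showing that the dynamics produces such a rule. The
fluctuations of the total power of $1/f$ noise, which drive both laws, were studied by Antal et al.
(2001). We know of no earlier proof of a power law for the correlation graph of a homogeneous,
locally interacting system.

On the technical side, our dynamics is the $\nabla\phi$ model of Funaki \& Spohn (1997), whose
fluctuations were shown to be asymptotically Gaussian by Giacomin, Olla \& Spohn (2001). A central
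limit theorem does not suffice here, because hubs are events of polynomially small probability. We
therefore prove a pathwise Gaussian approximation. It uses derivatives with respect to the noise,
as in Armstrong \& Dario (2022), and the principle of Chatterjee (2009) that a small second
derivative forces Gaussian behaviour.

\section{The model and main results}\label{MainRes}
Let $V\in C^3(\R)$ be even, with $0<c_-\leq V''\leq c_+$ and $|V'''|\leq c_+$. The activities
$u_x(t)\in\R$, $x\in\Z^2$, follow the Langevin dynamics of the energy $\sum V(u_x-u_y)$, the sum
running over nearest-neighbour bonds:
\begin{equation}\label{DYN}
 du_x=\sum_{y:\,|y-x|=1}V'(u_y-u_x)\,dt+\sqrt2\,dB_x .
\end{equation}
The drift moves charge from more active to less active neighbours, and the independent two-sided
Brownian motions $B_x$ represent external input. We work in the stationary regime, obtained by
starting from $u\equiv0$ at time $-t_0$ and letting $t_0\to\infty$. We check in Subsection
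\ref{P1} that all differences $u_x(t)-u_y(s)$ converge, and only these differences matter below.

Let $\cH$ be the space of functions in $L_2([0,1])$ with zero mean. The {\it signal} recorded at
$x$ during $[0,T]$ is the element of $\cH$ given by
$$ X_x(s):=u_x(Ts)-\frac1T\int_0^Tu_x(t)\,dt, $$
and the Pearson correlation of two signals is
$r_{xy}:=\langle X_x,X_y\rangle/(\|X_x\|\,\|X_y\|)$. Fix $\rho\in(0,1)$ and $a>1$, and let
$\Lambda\subset\Z^2$ be a square with $N=T^{a+o(1)}$ sites. The condition $a>1$ says that $\Lambda$
is much wider than the distance $\sqrt T$ over which activity diffuses during the recording. The
{\it functional network} has vertex set $\Lambda$, and distinct $x,y$ are joined iff
$r_{xy}\geq\rho$. We put
$$ n(k):=\#\{x\in\Lambda:\ \deg x\geq k\}, $$
so that a decay $n(k)\approx k^{-\kappa}$ corresponds to the degree exponent $1+\kappa$. All limits
are taken as $T\to\infty$, and limits of random quantities are in probability.

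The limit law is expressed through the symmetric operator $\cK$ on $\cH$ defined by
$$ \langle f,\cK f\rangle=-\int_0^1\!\!\int_0^1f(s)f(s')\log|s-s'|\,ds\,ds'. $$
\begin{lemma}\label{SPECK}
 The operator $\cK$ is positive and Hilbert--Schmidt. Its eigenvalues
 $\lambda_1\geq\lambda_2\geq\ldots$ satisfy $\lambda_i\leq1/i$ and $\lambda_1\geq3/4$. In
 particular $\lambda_1$ is simple.
\end{lemma}
Numerically $\lambda_1\approx0.783$; the proofs do not use this value. With $Z_i$ independent
standard Gaussian variables, put
$$ Q_\infty:=\sum_{i\geq1}\lambda_i(Z_i^2-1),\qquad W:=e^{(1-\rho)Q_\infty},\qquad
   \kappa:=\frac{1}{2\lambda_1(1-\rho)},\qquad a_c:=1+\kappa\rho. $$
None of these depends on $V$. Our first result describes typical vertices.
\begin{theorem}\label{TYP}
 There are deterministic numbers $k_T=T^{1-\rho+o(1)}$ such that, for every $a>1$ and $w>0$,
 $$ n(wk_T)/N\to\Prob(W\geq w). $$
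 As $w\to\infty$ we have $\Prob(W\geq w)\sim c\,w^{-\kappa}(\log w)^{-1/2}$ for some $c>0$.
 Moreover, for every $\epsilon>0$, all but $o(N)$ vertices $x$ have clustering coefficient within
 $\epsilon$ of $1-3\sqrt3/(4\pi)$ and satisfy $|\deg y/\deg x-1|\leq\epsilon$ for all their
 neighbours $y$.
\end{theorem}
The mechanism is as follows. In suitable units, the empirical covariance of two sites at distance
$R\ll\sqrt T$ is about $\log(T/R^2)+Q$, where $Q$ is the excess power of the slow modes they share.
Their empirical variances are about $\log T+Q$. A site is therefore joined to a disc of area about
$e^{(1-\rho)(\log T+Q)}$. Although $Q$ is a vanishing part of the variance, it changes the degree
by a factor of order one, and its exponential tail becomes a power tail.

In systems of moderate size this power law holds over a polynomial range of degrees.
\begin{theorem}\label{RANGE}
 Let $1<a<a_c$ and $\gamma_*:=1-\rho+(a-1)/\kappa$. The maximal degree is $T^{\gamma_*+o(1)}$. If
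 $k=k(T)$ satisfies $k/k_T\to\infty$ and $k\leq T^{\gamma_*-\epsilon}$ for some $\epsilon>0$, then
 $$ n(k)=N(k/k_T)^{-\kappa+o(1)}\qquad\mbox{and}\qquad n(wk)/n(k)\to w^{-\kappa}\quad
    \mbox{for every }w>0. $$
\end{theorem}
In this regime we also obtain a counterpart of the spectral theorems of Schreiber (2008). Let
$\nu_1,\ldots,\nu_N$ be the eigenvalues of the adjacency matrix of the network.
\begin{corollary}\label{SPEC}
 Let $1<a<a_c$ and $\kappa>1$. For every bounded continuous $f$ vanishing near $0$,
 $$ \frac{k_T}{N}\sum_{i=1}^Nf(\nu_i/k_T)\to
    \E\int_0^\infty f\Big(\frac{2WJ_1(r)}{r}\Big)\frac{r\,dr}{2W}, $$
 where $J_1$ is the Bessel function of the first kind of order $1$.
\end{corollary}
At $a=a_c$ the largest discs reach the diffusive scale. Beyond this point some signals are so
dominated by their slowest mode that they correlate with similar signals anywhere in $\Lambda$.
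Our second main result is that the resulting hubs have exponent $2$.
\begin{theorem}\label{TWO}
 Let $a>a_c$ and let $k=k(T)$ be any function of the form $T^{a-\kappa\rho+o(1)}$. Then
 $$ n(k)=k^{1+o(1)}\qquad\mbox{and}\qquad n(wk)/n(k)\to1/w\quad\mbox{for every }w>0. $$
 If in addition $a>1-\rho+2\kappa\rho$ then, for every $\epsilon>0$, all but a vanishing fraction
 of the edges have length greater than $\sqrt T$ and have both end degrees in
 $[k^{1-\epsilon},k^{1+\epsilon}]$.
\end{theorem}
Thus, in a large enough system, the exponent is $2$ on the degree scale which carries almost all
edges, for every threshold and every admissible potential. This is a statement about a range of
degrees of subpolynomial width, and typical vertices still obey Theorem \ref{TYP}. The proof shows
that almost all of these edges join asymptotically independent signals. An exponent $2$ is
therefore not in itself evidence of long-range interaction.

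Finally, we apply the same recipe to the Ising model.
\begin{theorem}\label{ISING}
 Let the activities be the spins $\varsigma_x(t)$ of the stationary heat-bath dynamics of the
 zero-field nearest-neighbour Ising model on $\Z^2$, at inverse temperature
 $0\leq\beta\leq\beta_c$. Suppose that $\rho\in(0,1)$ is none of the numbers
 $\E\varsigma_0\varsigma_x$. There is $c>0$ such that, if $N\leq e^{cT}$, then with probability
 tending to one distinct $x,y\in\Lambda$ are joined exactly when
 $\E\varsigma_x\varsigma_y>\rho$. In particular the degrees are bounded, and they are all equal
 away from the boundary of $\Lambda$.
\end{theorem}
So the broad degree distributions seen by Fraiman et al. (2009) do not persist for long recordings
at a fixed threshold. Thresholds tending to $0$ with $T$ are not covered. We also stress that the
large parameter in Theorems \ref{TYP}--\ref{TWO} is effectively $\log T$. These theorems identify
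mechanisms and exponents, and we do not claim a quantitative fit to recordings of a few hundred
frames.

\section{Proofs}
Throughout, $C$ and $c$ are positive constants which may change from line to line. We put
$$ \ell:=\log T,\qquad M:=e^{\sqrt\ell},\qquad L:=\sqrt{TM},\qquad b:=\frac1{2\lambda_1},\qquad
   q_*:=\frac{\rho}{1-\rho}. $$
Then $\kappa\rho=bq_*$, and $1/2\leq b\leq2/3$ by Lemma \ref{SPECK}. Two sites are {\it close} if
$|x-y|^2\leq T/M$ and {\it far} if $|x-y|>2L$. An event has {\it overwhelming probability} if its
complement has probability $O(T^{-p})$ for every $p$.

\subsection{Proof of Theorem \ref{TYP}}\label{P1}
Degrees depend exponentially on the scalar products $\langle X_x,X_y\rangle$, so we need these up to
an additive error $o(1)$. We begin with their means $\cC(x):=\E\langle X_0,X_x\rangle$.
\begin{lemma}\label{COV}
 After all signals are multiplied by a constant depending only on $V$, the following hold.
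 \begin{itemize}
  \item[(i)] $\cC(x)=\log^+(T/(1+|x|^2))+o(\ell)$ uniformly in $x$, and $\cC(x)=o(1)$ uniformly in
   $|x|>2L$.
  \item[(ii)] If $|x|\to\infty$, $|x|^2/T\to0$ and $|x'|/|x|$ stays bounded away from $0$ and
   $\infty$, then $\cC(x)-\cC(x')=\log(|x'|^2/|x|^2)+o(1)$.
 \end{itemize}
\end{lemma}
This normalisation does not change the network, and we adopt it. Next we show that the fluctuations
are those of a Gaussian field with finite range of dependence. Put $\vartheta(q):=q/(1+q)$, so that
$\vartheta(q_*)=\rho$.
\begin{lemma}\label{GAUSS}
 There is a stationary centred Gaussian field $(G_x)_{x\in\Z^2}$ with values in $\cH$ such that
 $G_x$ depends only on the $B_y$ with $|y-x|\leq L$, and the covariance operator $\Sigma_T$ of
 $G_0$ converges to $\cK$ in Hilbert--Schmidt norm. Put
 $$ Q_{xy}:=\langle G_x,G_y\rangle-\E\langle G_x,G_y\rangle,\qquad Q_x:=Q_{xx},\qquad
    q_x:=\max(Q_x,0)/\ell. $$
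 With overwhelming probability, uniformly in $x,y\in\Lambda$,
 \begin{itemize}
  \item[(i)] $\langle X_x,X_y\rangle=\cC(x-y)+Q_{xy}+o(1)$ and $Q_x\geq-\ell^{2/3}$;
  \item[(ii)] if $x,y$ are close, then $Q_{xy}=Q_x+o(1)=Q_y+o(1)$;
  \item[(iii)] if $x,y$ are not close, then $r_{xy}^2\leq\vartheta(q_x)\vartheta(q_y)+o(1)$.
 \end{itemize}
\end{lemma}
Let $\lambda=\lambda(T)\to\lambda_1$ be the top eigenvalue of $\Sigma_T$, with unit eigenvector
$f_T$. Write
$$ G_x=\sigma_x\sqrt{S_x}\,f_T+G_x^\perp,\qquad U_x:=\|G^\perp_x\|^2-\E\|G_x^\perp\|^2, $$
where $\sigma_x=\pm1$ and $G_x^\perp\perp f_T$. Then $\sigma_x$, $S_x$ and $G_x^\perp$ are
independent, $S_x$ has the law of $\lambda Z_1^2$, and $Q_x=S_x-\lambda+U_x$.
\begin{lemma}\label{TAIL}
 \begin{itemize}
  \item[(i)] $Q_0$ converges in law to $Q_\infty$. There is $c_0>0$ such that
   $\Prob(Q_0\geq t)\sim c_0t^{-1/2}e^{-t/(2\lambda)}$ whenever $t=t(T)\to\infty$, and
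   $\Prob(Q_\infty\geq t)\sim c_0t^{-1/2}e^{-bt}$.
  \item[(ii)] For fixed $0\leq\theta<b$, the expectation $\E\exp(\theta Q_0+|U_0|/5)$ is bounded
   for large $T$.
  \item[(iii)] Uniformly over $\Lambda'\subseteq\Lambda$ and Borel sets $A\subseteq\cH$, with
   overwhelming probability,
   $$ \#\{y\in\Lambda':\ G_y\in A\}=(1+o(1))\,\#\Lambda'\;\Prob(G_0\in A)+O(T^{1+o(1)}). $$
 \end{itemize}
\end{lemma}
Finally, neighbourhoods in the network will be translates of the level sets
$$ \cB(t):=\{x\in\Z^2:\ \cC(x)\geq\rho\,\cC(0)-(1-\rho)t\}. $$
Let $R(t)$ be the largest norm of a point of $\cB(t)$.
\begin{lemma}\label{DISC}
 Fix $\epsilon>0$. Uniformly in $-\ell/2\leq t\leq(q_*-\epsilon)\ell$ and in bounded $s$, the set
 $\cB(t)$ contains all sites of norm at most $(1-o(1))R(t)$, and
 $$ R(t)^2=e^{(1-\rho)(\ell+t)+o(\ell)},\qquad R(t+s)^2/R(t)^2=e^{(1-\rho)s}+o(1). $$
\end{lemma}
We first collect the estimates on which these lemmas rest.

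\paragraph{Heat kernel estimates}
Given bond conductances $\omega_{xy}(t)=\omega_{yx}(t)\in[c_-,c_+]$, put
$\cL_tf(x):=\sum_{|y-x|=1}\omega_{xy}(t)(f(y)-f(x))$. Let $P(s,y;t,x)$ be the solution of
$\partial_tP=\cL_tP$ which equals $\delta_y$ at time $s$, and put $P=0$ for $t<s$. Write
$$ \Gamma_r(z):=(1+r)^{-1}\exp(-c|z|/\sqrt{1+r}), $$
where $c$ may again change, so that
$\sum_y\Gamma_r(x-y)\Gamma_{r'}(x'-y)\leq C\Gamma_{r+r'}(x-x')$. The Nash--Aronson estimates give
$\delta\in(0,1)$ such that, with constants depending only on $c_\pm$,
\begin{align}
 P(s,y;t,x)&\leq C\,\Gamma_{t-s}(x-y),\label{H1}\\
 |P(s,y;t,x)-P(s,y;t',x')|&\leq
   C\Big(\frac{t'-t+|x-x'|^2}{t-s}\Big)^{\delta}\Gamma_{t-s}(x-y).\label{H2}
\end{align}
Here (\ref{H2}) holds for $t'\geq t>s$ when the fraction is at most $1$. See Appendix B in
Giacomin, Olla \& Spohn (2001) and Section 4 in Delmotte \& Deuschel (2005); for $t'-t<1$ the time
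regularity follows from the spatial regularity and the equation. By time reversal the analogue of
(\ref{H2}) holds in the variables $(s,y)$.

If the conductances are random, with a law that is stationary and ergodic in space and time,
stochastically continuous and invariant under lattice symmetries, then by Theorem 1.6(i) in Andres
(2014) there is $\bar\omega>0$ such that
\begin{equation}\label{H3}
 \lim_{t\to\infty}\sup_x\Big|\,t\,\E P(0,0;t,x)-\frac{1}{4\pi\bar\omega}
 e^{-|x|^2/(4\bar\omega t)}\Big|=0.
\end{equation}

\paragraph{The stationary regime}
Let $D_{s,y}$ be the Malliavin derivative with respect to $dB_y(s)$. Write $|\cdot|_*$ for the norm
of $L_2(\R\times\Z^2)$ and $\|\cdot\|_p$ for the norm of $L_p(\Prob)$. We use the Gaussian
Poincar\'e inequality (Pisier, 1986)
\begin{equation}\label{POINC}
 \|F-\E F\|_p\leq C\sqrt p\;\big\|\,|DF|_*\big\|_p,\qquad p\geq2.
\end{equation}
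Below, $C_p$ denotes a constant which is at most $Cp^2$. We also use a consequence of the
Clark--Ocone formula (Nualart, 2006): if $|D_{s,y}F|$ and $|D_{s,y}F'|$ are bounded by two
deterministic functions, then $|{\rm Cov}(F,F')|$ is at most the scalar product of these functions.

Start (\ref{DYN}) from $0$ at time $-t_0$. Adding $h_y(s)\,ds$ to $dB_y(s)$ changes $u$, to first
order, by the solution $v$ of $\partial_tv=\cL_tv+\sqrt2h$ with $v(-t_0)=0$, where
$\omega_{xy}=V''(u_x-u_y)$. Hence
\begin{equation}\label{MALL}
 D_{s,y}u_x(t)=\sqrt2\,P(s,y;t,x),\qquad s>-t_0.
\end{equation}
By (\ref{H1}) and (\ref{H2}),
\begin{equation}\label{LOG}
 |D(u_x(t)-u_{x'}(t))|_*^2\leq C\int_0^\infty\min\Big(1,\frac{|x-x'|^2}{r}\Big)^{2\delta}
 \frac{dr}{1+r}\leq C\log(2+|x-x'|).
\end{equation}
Since $V$ is even, $u$ is centred, so $\|u_x(t)-u_{x'}(t)\|_2^2$ obeys the same bound.

Let $u'$ be the solution started earlier with the same noise. After time $-t_0$ the difference
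$u'-u$ solves a homogeneous heat equation with conductances in $[c_-,c_+]$. By (\ref{H2}), its
oscillation over a fixed bounded space-time set is at most
$$ Ct_0^{-\delta}\sum_y\Gamma_{t_0}(y)\,|u'_y(-t_0)-u'_0(-t_0)|, $$
which has $L_2$ norm $O(t_0^{-\delta}\sqrt{\log t_0})$. So the differences $u_x(t)-u_y(s)$ converge
as $t_0\to\infty$. The limit conductances are a shift-covariant function of the noise and respect
the lattice symmetries, so (\ref{H3}) applies to them. The kernels $P$ converge as well. The
derivative bounds below are uniform in $t_0$, and so they and their consequences hold in the
stationary regime.

\paragraph{Concentration of the heat kernel}
We claim that
\begin{equation}\label{KCONC}
 \|P(s,y;t,x)-\E P(s,y;t,x)\|_p\leq C_p(1+t-s)^{-\delta/4}\,\Gamma_{t-s}(x-y).
\end{equation}
We may take $s=0$ and $t\geq4$. Let $|h|_*=1$, let $v$ be as above, and put $f(r,z):=P(0,y;r,z)$
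and $f^*(r,z):=P(r,z;t,x)$. By Duhamel's formula, the derivative of $P(0,y;t,x)$ in the direction
$h$ is
\begin{equation}\label{DUH}
 -\int_0^t\sum_{\rm bonds}V'''(\nabla u)\,\nabla v\,\nabla f\,\nabla f^*\,dr.
\end{equation}
For $r\leq t/2$ we have $|\nabla f^*|\leq Ct^{-1-\delta}$. Cover $[0,t/2]$ by $O(\log t)$ intervals
$I=[R-1,2R-1]$ with $R=1,2,4,\ldots$, and consider the weights
$\phi(z)=\exp(\pm c'|z-y|/\sqrt R)$ with $c'$ small. If $\partial_rw=\cL_rw+g$, then summation by
parts and $|\nabla\phi|\leq C\phi/\sqrt R$ give
$$ \frac{d}{dr}\sum\phi w^2+c\sum\phi|\nabla w|^2\leq\frac CR\sum\phi w^2+R\sum\phi g^2. $$
By Gronwall's lemma,
$$ \int_I\sum\phi|\nabla w|^2\leq C\sum\phi\,w(R-1)^2+CR\int_I\sum\phi g^2. $$
For the decaying weight and $w=v-v_y(R-1)$, the right side is at most $CR\log(2+R)$ by (\ref{LOG}).
For the growing weight and $w=f$, it is at most $C/R$ by (\ref{H1}). The Cauchy--Schwarz inequality
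now gives $\int_I\sum|\nabla v||\nabla f|\leq C\sqrt{\log t}$.

The range $r\geq t/2$ is treated in the same way, with $f$ and $f^*$ exchanged, the weights centred
at $x$, and the energy inequality for $f^*$ run backwards in time. Thus (\ref{DUH}) is
$O(t^{-1-\delta}\log^{3/2}t)$, and by (\ref{POINC}) the left side of (\ref{KCONC}) is at most
$C_pt^{-1-\delta/2}$. Taking the geometric mean with the bound from (\ref{H1}) proves
(\ref{KCONC}).

\paragraph{Haar coefficients}
For an interval $I$ of length $\tau$ let $\psi_I$ equal $1$ on its left half and $-1$ on its right
half, and put $Y_{x,I}:=\tau^{-1}\int_I\psi_I(t)u_x(t)\,dt$. Let $\Pi_j$, $j\geq0$, be the
projection of $\cH$ onto the Haar functions of level $j$. Then
$$ \langle\Pi_jX_x,\Pi_jX_y\rangle=2^{-j}\sum_IY_{x,I}Y_{y,I}, $$
where $I$ runs over the $2^j$ dyadic subintervals of $[0,T]$ of length $\tau=2^{-j}T$. Define the
deterministic envelopes
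$$ \Psi^\theta_{x,I}(s,y):=\frac1\tau\int_I{\bf 1}_{t>s}
   \min\Big(1,\frac{\theta}{t-s}\Big)^{\delta}\Gamma_{t-s}(x-y)\,dt. $$
By (\ref{H1}), (\ref{H2}) and (\ref{MALL}) we have the pointwise bounds
$$ |DY_{x,I}|\leq C\Psi^\tau_{x,I},\qquad
   |D(Y_{x,I}-Y_{x',I})|\leq C(\Psi^\theta_{x,I}+\Psi^\theta_{x',I})\quad
   \mbox{with }\theta=|x-x'|^2. $$
For intervals $I,I'$ of length $\tau$, summing over $y$ and substituting $r=t+t'-2s$ gives
\begin{equation}\label{ENV}
 \langle\Psi^\theta_{x,I},\Psi^\theta_{x',I'}\rangle_*\leq\frac{C}{\tau^2}\int_I\int_{I'}
 \int_{|t-t'|}^\infty\min(1,\theta/r)^\delta\,\Gamma_r(x-x')\,dr\,dt'\,dt.
\end{equation}
The inner integral is at most $C\theta^\delta\min(1,|t-t'|^{-\delta})$ if $x=x'$, and at most
$C(\theta/|x-x'|^2)^\delta$ otherwise. Consequently
\begin{equation}\label{YB}
\begin{gathered}
 \|Y_{x,I}\|_p\leq C_p\min(1,\tau^{\delta/2}),\qquad
 \|Y_{x,I}-Y_{x',I}\|_p\leq C_p(|x-x'|^2/\tau)^{\delta/2},\\
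 |\E Y_{x,I}Y_{x',I}|\leq C(\tau/|x-x'|^2)^\delta.
\end{gathered}
\end{equation}
Further, the Gram matrix of the envelopes $\Psi^\tau_{x,I}$ of level $j$ has entries at most
$C(1+{\rm dist}(I,I')/\tau)^{-\delta}$, and hence row sums at most $C2^{(1-\delta)j}$. So the
derivative of $\Pi_jX_x$ with respect to the noise has operator norm at most $C2^{-\delta j/2}$.
By (\ref{POINC}) and (\ref{YB}),
\begin{equation}\label{HIGH}
 \big\|\langle\Pi_jX_x,\Pi_jX_y\rangle-\E\langle\Pi_jX_x,\Pi_jX_y\rangle\big\|_p
 \leq C_p2^{-\delta j/2}.
\end{equation}

Let $\bar Y_{x,I}:=\sum_y\int\E[D_{s,y}Y_{x,I}]\,dB_y(s)$, and let $\tilde Y_{x,I}$ be the same sum
restricted to $|y-x|\leq L$. These variables are jointly Gaussian. By (\ref{KCONC}),
$\|D_{s,y}(Y_{x,I}-\bar Y_{x,I})\|_p$ is at most $C_p$ times the envelope with $\theta=1$ and with
$\delta/4$ in place of $\delta$. Minkowski's inequality, (\ref{ENV}) and (\ref{POINC}) give the
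first of the bounds
\begin{equation}\label{APPROX}
 \|Y_{x,I}-\bar Y_{x,I}\|_p\leq C_p\tau^{-\delta/8},\qquad
 \|\bar Y_{x,I}-\tilde Y_{x,I}\|_p\leq C_p(\tau/L^2)^{\delta/2}.
\end{equation}
The second holds because the part of $\Psi^\tau_{x,I}$ with $|y-x|>L$ has squared norm at most
$\int_0^\infty(\tau/r)^\delta\sum_{|z|>L}\Gamma_r(z)^2dr\leq C(\tau/L^2)^\delta$.

Finally, fix intervals $I,I'\subseteq[0,1]$, and let $\tau\to\infty$ with $x/\sqrt\tau\to z$. Then
\begin{equation}\label{LIM}
 \E\bar Y_{0,\tau I}\bar Y_{x,\tau I'}\to\frac{1}{4\pi\bar\omega}\int_I\int_{I'}
 \frac{\psi_I(s)\psi_{I'}(s')}{|I|\,|I'|}\int_{|s-s'|}^1e^{-|z|^2/(4\bar\omega r)}
 \frac{dr}{r}\,ds'\,ds.
\end{equation}
Indeed, the left side is the scalar product of two kernels $\E DY$. After diffusive rescaling these
converge in $L_2$ to the corresponding kernels of the continuum heat equation. To see this, note
that the envelopes make the contribution of time lags outside $[\epsilon\tau,\tau/\epsilon]$
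uniformly small, while on the remaining lags (\ref{H3}) and (\ref{H1}) allow dominated convergence.
The semigroup property of the Gaussian kernel then gives (\ref{LIM}). The upper limit of the
$r$-integral is immaterial because $\int\psi_I=0$. From now on we multiply the activities by
$\sqrt{4\pi\bar\omega}$, which removes the prefactor in (\ref{LIM}).

\paragraph{Proof of Lemma \ref{COV}}
Put $\gamma(x,\tau):=\E Y_{0,[0,\tau]}Y_{x,[0,\tau]}$. By stationarity
$\cC(x)=\sum_{j\geq0}\gamma(x,2^{-j}T)$, and by (\ref{YB})
\begin{equation}\label{GAM}
 |\gamma(x,\tau)|\leq C\min\Big(1,\frac{\tau}{1+|x|^2}\Big)^\delta,\qquad
 |\gamma(x,\tau)-\gamma(0,\tau)|\leq C\Big(\frac{|x|^2}{\tau}\Big)^\delta.
\end{equation}
For a kernel $g(|t-t'|)$ let $m_g(\tau)$ be its average over $[0,\tau]^2$. The average of
$\psi_{[0,\tau]}(t)\psi_{[0,\tau]}(t')g(|t-t'|)$ over this square equals $m_g(\tau/2)-m_g(\tau)$.

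Taking $g=-\log$, we get $\gamma(0,\tau)\to\log2$ from (\ref{APPROX}) and (\ref{LIM}). By
(\ref{GAM}), $\cC(x)$ differs by $O(1)$ from the sum of $\gamma(0,\tau)$ over the scales
$\tau=2^{-j}T\geq1+|x|^2$, and $|\cC(x)|\leq CM^{-\delta}$ for $|x|>2L$. This proves (i).

In (ii), the differences $\gamma(x,\tau)-\gamma(x',\tau)$ are bounded by
$C\min(|x|^2/\tau,\tau/|x|^2)^\delta$. With total error $o(1)$ we may therefore replace them by the
values given by (\ref{LIM}), namely $m_g(\tau/2)-m_g(\tau)$ with
$$ g(t)=\int_t^\infty\big(e^{-|x|^2/(4\bar\omega r)}-e^{-|x'|^2/(4\bar\omega r)}\big)\frac{dr}{r}. $$
The sum telescopes to $g(0)-m_g(T)$. Here $g(0)=\log(|x'|^2/|x|^2)$ by Frullani's formula, and
$m_g(T)\to0$ because $|x|^2/T\to0$. $\Box$

\paragraph{Proof of Lemma \ref{GAUSS}}
Define $G_x$ by replacing each $Y_{x,I}$ with $\tilde Y_{x,I}$ in the Haar expansion of $X_x$. The
kernel of $\tilde Y_{x,I}$ is bounded by $C\Psi^\tau_{x,I}$. Hence $G_x\in\cH$, the bound
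(\ref{HIGH}) holds for $G$, and $\Pi_j\Sigma_T\Pi_j$ has trace at most $C$ and operator norm at
most $C2^{-\delta j}$. Since $\Sigma_T$ is positive,
$$ \|\Pi_j\Sigma_T\Pi_{j'}\|_{\rm HS}^2\leq
   \|\Pi_j\Sigma_T\Pi_j\|_{\rm HS}\|\Pi_{j'}\Sigma_T\Pi_{j'}\|_{\rm HS}\leq C2^{-\delta(j+j')/2}. $$
By (\ref{APPROX}) and (\ref{LIM}), the entries of $\Sigma_T$ in the Haar basis converge to those of
$\cK$. The last bound upgrades this to Hilbert--Schmidt convergence.

Using (\ref{APPROX}) and (\ref{YB}) for $2^j\leq M^2$, and (\ref{HIGH}) for $2^j>M^2$, we get
$$ \|\langle X_x,X_y\rangle-\cC(x-y)-Q_{xy}\|_p\leq C_pM^{-c}. $$
If $x,y$ are close, then by (\ref{YB}) and (\ref{HIGH}) the centred version of
$\langle X_x,X_y-X_x\rangle$ has $L_p$ norm at most
$$ C_p\sum_j\min\big(2^{-\delta j/2},(2^j/M)^{\delta/2}\big)\leq C_pM^{-c}. $$
By Markov's inequality with $p=\ell^2$, a variable with such moments is $O(\ell^4M^{-c})=o(1)$
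outside an event of probability $e^{-\ell^2}$. A union bound over the pairs gives (ii) and the first
part of (i).

For $\theta\geq0$ we have $\log\E e^{-\theta(Z_1^2-1)}\leq\theta^2$. Diagonalising $\Sigma_T$ and
applying Chernoff's bound, we obtain
\begin{equation}\label{LOW}
 \Prob(Q_0\leq-t)\leq e^{-ct^2},\qquad\Prob(U_0\leq-t)\leq e^{-ct^2}.
\end{equation}
This gives the second part of (i).

For (iii) let $\Pi:=\sum_{2^j\leq M^2}\Pi_j$. If $x,y$ are not close, the levels $2^j>M^2$
contribute $o(1)$ to $\langle X_x,X_y\rangle$, by (\ref{GAM}) for the mean and (\ref{HIGH}) for the
fluctuation. Hence $|\langle X_x,X_y\rangle|\leq\|\Pi X_x\|\,\|\Pi X_y\|+o(1)$. The projection
$\Pi$ consists of $O(\sqrt\ell)$ levels, each of bounded mean square, so (i) and (\ref{HIGH}) give
$\|\Pi X_x\|^2=Q_x+O(\sqrt\ell)$. Since $\|X_x\|^2=Q_x+\ell+o(\ell)$, assertion (iii) follows.
$\Box$

\paragraph{Proof of Lemma \ref{TAIL}}
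The eigenvalues of $\Sigma_T$ converge in $l_2$ to those of $\cK$. So $Q_0$ and $U_0$ converge in
law. As $\lambda_2\leq1/2$, the expectation $\E e^{\theta U_0}$ is bounded for large $T$ for each
fixed $\theta<1$. Since $b+1/5<1$, this proves (ii).

Let $\bar F(s):=\Prob(S_0\geq s)$. Then $\bar F(s)\sim\sqrt{2\lambda/(\pi s)}\,e^{-s/(2\lambda)}$
as $s\to\infty$, and for $t\geq1$
$$ \bar F(t-s)/\bar F(t)\leq C(1+|s|)^{1/2}e^{\max(s,0)/(2\lambda)}. $$
By uniform integrability, $\Prob(Q_0\geq t)/\bar F(t)=\E\bar F(t+\lambda-U_0)/\bar F(t)$ converges
to a positive constant. The same computation applies to $Q_\infty$, and (i) follows.

For (iii), split $\Lambda'$ into $O(L^2)$ classes of mutually far sites. Within a class the $G_y$
are independent. By Bernstein's inequality, a class count with mean $\mu$ deviates from it by at
most $\mu/\ell+C\ell^3$, outside an event of probability $2e^{-\ell^2}$. It remains to sum over the
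classes. $\Box$

\paragraph{Proof of Lemma \ref{DISC}}
The level defining $\cB(t)$ is $\rho\ell-(1-\rho)t+o(\ell)$, so Lemma \ref{COV}(i) gives the formula
for $R(t)^2$. In particular $T^{c}\leq R(t)\leq T^{1/2-c}$, with $c$ depending on $\epsilon$. A
point of $\cB(t)$ of norm $R(t)$ has a lattice neighbour outside $\cB(t)$. By Lemma \ref{COV}(ii) we
therefore have, for $|x|$ comparable to $R(t)$,
\begin{equation}\label{PROF}
 \cC(x)=\rho\,\cC(0)-(1-\rho)t+\log(R(t)^2/|x|^2)+o(1).
\end{equation}
By the same lemma, halving $|x|$ increases $\cC(x)$ by $\log4+o(1)$ throughout the range
$\sqrt{R(t)}\leq|x|\leq T^{1/2-c/2}$. Sites of smaller norm belong to $\cB(t)$ by Lemma
\ref{COV}(i). Hence $\cB(t)$ contains the stated disc, and $R(t+s)$ is comparable to $R(t)$.
Comparing (\ref{PROF}) for $t$ and for $t+s$ gives the ratio. $\Box$

\paragraph{Completing the proof of Theorem \ref{TYP}}
Put $k_T:=\#\cB(0)$, which is $T^{1-\rho+o(1)}$ by Lemma \ref{DISC}, and work on the event of Lemma
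\ref{GAUSS}. For close $x,y$ we have
$$ \langle X_x,X_y\rangle-\rho\|X_x\|\,\|X_y\|=\cC(x-y)-\rho\,\cC(0)+(1-\rho)Q_x+o(1). $$
Therefore
\begin{equation}\label{SHORT}
 \mbox{distinct close sites $x,y$ are joined iff }\ y-x\in\cB(Q_x+o(1)).
\end{equation}
If $x,y$ are joined and not close, then $\vartheta(q_x)\vartheta(q_y)\geq\rho^2-o(1)$. Since
$\vartheta(q)\leq\min(q,1)$ and $\log\vartheta$ is increasing and concave, this implies
\begin{equation}\label{LONG}
 \min(q_x,q_y)\geq\rho^2-o(1),\qquad q_x+q_y\geq2q_*-o(1).
\end{equation}

Call a site {\it interior} if it lies at distance at least $\sqrt T$ from the boundary of
$\Lambda$. All but $o(N)$ sites are interior. Fix $K$ and let $x$ be interior with $|Q_x|\leq K$. By
(\ref{LONG}) all neighbours of $x$ are close to it. By (\ref{SHORT}) and Lemma \ref{DISC} they form
a disc up to $o(k_T)$ sites, and
\begin{equation}\label{DEG}
 \deg x=(1+o(1))\,k_Te^{(1-\rho)Q_x}.
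\end{equation}
By Lemma \ref{TAIL} the empirical law of the $Q_x$ converges to the law of $Q_\infty$, which has no
atoms. Letting $K\to\infty$ gives the limit of $n(wk_T)/N$. The tail of $W$ comes from Lemma
\ref{TAIL}(i).

Every neighbour $y$ of such a site $x$ has $Q_y=Q_x+o(1)$, so its own neighbours form a disc of
asymptotically the same radius. Thus $\deg y/\deg x\to1$. The clustering coefficient of $x$ tends to
the probability that two uniform points of the unit disc are within distance $1$ of each other,
which is $1-3\sqrt3/(4\pi)$. $\Box$

\subsection{Proof of Theorem \ref{RANGE} and Corollary \ref{SPEC}}
Put $\bar q:=(a-1)/b$. Then $\gamma_*=(1-\rho)(1+\bar q)$, and $a<a_c$ means $\bar q<q_*$. Choose
$T^{a-1+o(1)}$ sites such that every site of $\Lambda$ is close to one of them. By Lemma
\ref{GAUSS}(ii), Lemma \ref{TAIL}(i) and a union bound, $\max_xq_x\leq\bar q+o(1)$ with probability
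tending to one. By (\ref{LONG}) all edges then join close sites. So (\ref{SHORT}) and Lemma
\ref{DISC} give, uniformly in $x$,
\begin{equation}\label{DEG2}
 \deg x\leq(1+o(1))\,\#\cB(Q_x),\quad\mbox{with equality for interior }x.
\end{equation}
In particular the maximal degree is at most $T^{\gamma_*+o(1)}$.

Given $k$ as in the theorem, Lemma \ref{DISC} provides $t=t(T)$ with $\#\cB(t)\sim k$. Applying the
lemma in unit steps shows that $\log(k/k_T)=(1-\rho+o(1))t$. Hence $t\to\infty$ and
$t\leq(\bar q-\epsilon)\ell$ for large $T$, so that $N\Prob(Q_0\geq t)\geq T^{1+c}$. By
(\ref{DEG2}) and Lemmas \ref{TAIL} and \ref{DISC},
$$ n(wk)=(1+o(1))\,N\,\Prob\Big(Q_0\geq t+\frac{\log w}{1-\rho}\Big)
        =(1+o(1))\,w^{-\kappa}N\,\Prob(Q_0\geq t). $$
Also $\Prob(Q_0\geq t)=e^{-(b+o(1))t}=(k/k_T)^{-\kappa+o(1)}$. Taking $k=T^{\gamma_*-\epsilon}$ with
$\epsilon$ small gives the lower bound on the maximal degree. $\Box$

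\paragraph{Proof of Corollary \ref{SPEC}}
Let $A$ be the adjacency matrix, and let $A_K$ retain only the edges with $|Q_x|\leq K$ at both
ends. Since $\kappa>1$, we can choose $\theta\in(1-\rho,b)$. By (\ref{DEG2}) and Lemma \ref{DISC},
$\deg x\leq Ck_Te^{\theta\max(Q_x,0)}$. By Lemma \ref{TAIL}(ii), $\tr A^2/(Nk_T)$ is therefore
bounded in probability, and $\tr(A-A_K)^2/(Nk_T)$ tends to $0$ in probability as $T\to\infty$ and
then $K\to\infty$.

Let $\chi$ be the indicator of the centred disc of unit area, and fix $m\geq2$. By the description
of neighbourhoods leading to (\ref{DEG}), the number of closed walks of length $m$ in $A_K$ from an
interior site with $|Q_x|\leq K-\epsilon$ is
$$ (1+o(1))\big(k_Te^{(1-\rho)Q_x}\big)^{m-1}\chi^{*m}(0). $$
Every other site with $|Q_x|\leq K$ starts $O(k_T^{m-1})$ such walks. Fourier inversion gives
$\chi^{*m}(0)=\frac12\int_0^\infty(2J_1(r)/r)^m\,r\,dr$, and so
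$$ \frac{k_T}{N}\tr(A_K/k_T)^m\to\E\Big[{\bf 1}_{|Q_\infty|\leq K}\int_0^\infty
   \Big(\frac{2WJ_1(r)}{r}\Big)^m\frac{r\,dr}{2W}\Big]. $$
The spectra of $A_K/k_T$ are uniformly bounded. Approximating $f(s)/s^2$ by polynomials proves the
corollary for $A_K$, with the factor ${\bf 1}_{|Q_\infty|\leq K}$ in the limit.

A Lipschitz $f$ vanishing near $0$ satisfies $|f(s)-f(s')|\leq C|s-s'|(|s|+|s'|)$. By the
Hoffman--Wielandt inequality, replacing $A_K$ with $A$ then changes the normalised sum by at most
$C(\tr(A-A_K)^2\,\tr A^2)^{1/2}/(Nk_T)$, and we may let $K\to\infty$. The bound on $\tr A^2$ extends
the result to all admissible $f$. $\Box$

\subsection{Proof of Theorem \ref{TWO}}
Put $\varpi:=k/N=T^{-bq_*+o(1)}$. Since $a>a_c$ we have $k\geq T^{1+c}$. So the $T^{1+o(1)}$ sites
which are not far from a given site are negligible, and so is the additive error in Lemma
\ref{TAIL}(iii). We use that lemma polynomially many times, also conditionally on $G_x$ for the
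sites far from $x$. We work on the intersection of the resulting events with the event of Lemma
\ref{GAUSS}. Below, $\epsilon>0$ is small and fixed, and constants written $C$ or implied by
$O(\cdot)$ do not depend on it.

\paragraph{Locating the hubs}
Let $\Omega_\epsilon\subset\cH$ be the set of values of $G_x$ for which
$|S_x-q_*\ell|\leq\epsilon\ell$ and $|U_x|\leq\epsilon\ell$. By (\ref{LONG}), a far neighbour $y$ of
$x$ has $q_y\geq2q_*-q_x-o(1)$. So Lemma \ref{TAIL} gives
\begin{equation}\label{UP}
 \deg x\leq kT^{b(q_x-q_*)+o(1)}+T^{1+o(1)}.
\end{equation}
In particular, $\deg x\geq wk$ forces $q_x\geq q_*-o(1)$, and hence $n(wk)\leq kT^{o(1)}$. Moreover,
\begin{equation}\label{WIN}
 \Prob(q_0\geq q_*-\epsilon,\ G_0\notin\Omega_{10\epsilon})\leq\varpi T^{-\epsilon+o(1)}.
\end{equation}
Indeed, on this event either $S_0>(q_*+10\epsilon)\ell$ or $|U_0|\geq9\epsilon\ell$. The first case
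has probability $\varpi T^{-10b\epsilon+o(1)}$. By Lemma \ref{TAIL}(ii), the second has probability
at most $\varpi T^{b\epsilon-9\epsilon/5+o(1)}$.

\paragraph{The condition for a long edge}
For far $x,y$ put $\Theta_{xy}:=\langle G_x^\perp,G_y^\perp\rangle$. The vectors
$(G_x^\perp\pm G_y^\perp)/\sqrt2$ have the law of $G_0^\perp$, so the variables
$(U_x+U_y)/2\pm\Theta_{xy}$ have the law of $U_0$. By (\ref{LOW}) we may assume that for all far
pairs
\begin{equation}\label{CROSS}
 |\Theta_{xy}|\leq(U_x+U_y)/2+\ell^{2/3}.
\end{equation}
Fix a small constant $\epsilon_0$, and let $x,y$ be far with $G_x,G_y\in\Omega_{\epsilon_0}$. Put
$\ell_0:=\cC(0)-\lambda=\ell+o(\ell)$. By Lemmas \ref{COV} and \ref{GAUSS}, the difference
$\langle X_x,X_y\rangle-\rho\|X_x\|\,\|X_y\|$ equals
$$ \sigma_x\sigma_y\sqrt{S_xS_y}+\Theta_{xy}
   -\rho\sqrt{(S_x+U_x+\ell_0)(S_y+U_y+\ell_0)}+o(1). $$
For opposite signs this is negative. For equal signs its main part is a homogeneous function of
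degree one of $(S_x,S_y,U_x,U_y,\Theta_{xy},\ell_0)$. This function is smooth near
$\ell\,(q_*,q_*,0,0,0,1)$ and vanishes at that point, where its derivatives in $S_x$ and in $S_y$
both equal $(1-\rho)/2$. By the implicit function theorem,
\begin{equation}\label{LINK}
 \mbox{$x,y$ are joined iff }\ \sigma_x=\sigma_y\ \mbox{ and }\
 S_y\geq\xi(S_x,U_x,U_y,\Theta_{xy})+o(1)
\end{equation}
for a smooth function $\xi$. When $S_x-q_*\ell$, $U_x$, $U_y$ and $\Theta_{xy}$ are all
$O(\epsilon\ell)$, it satisfies
\begin{equation}\label{XI}
 \xi=2q_*\ell-S_x+O(|U_x|+|U_y|+|\Theta_{xy}|+\epsilon^2\ell),\qquad
 \frac{\partial\xi}{\partial S_x}=-1+O(\epsilon).
\end{equation}

This has two consequences. First, a site with $G_x\in\Omega_\epsilon$ is joined to every far $y$ of
the same sign with $|U_y|\leq\epsilon\ell$ and $q_*+C\epsilon\leq S_y/\ell\leq q_*+\epsilon_0$.
Together with (\ref{UP}) this gives
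\begin{equation}\label{HUB}
 \deg x=kT^{O(\epsilon)}\quad\mbox{whenever }G_x\in\Omega_\epsilon.
\end{equation}
Second, there are $kT^{-2b\epsilon+o(1)}$ sites with $|U_x|\leq\ell^{2/3}$ and
$S_x/\ell\in[q_*+2\epsilon,q_*+3\epsilon]$. Each of them is joined to the $kT^{b\epsilon+o(1)}$ far
sites of the same sign with $|U_y|\leq\ell^{2/3}$ and $S_y/\ell\in[q_*-\epsilon,q_*]$. As
$\epsilon$ is arbitrary, we conclude that
\begin{equation}\label{SIZE}
 n(wk)=kT^{o(1)}\quad\mbox{for every }w>0.
\end{equation}

\paragraph{The exponent}
For a site with $G_x\in\Omega_\epsilon$ and any $y$ far from it, define
$$ \varphi(G_x):=\frac12\,\E\Big[{\bf 1}_{|U_y|,|\Theta_{xy}|\leq30\epsilon\ell}\;
   \bar F\big(\xi(S_x,U_x,U_y,\Theta_{xy})\big)\;\Big|\;G_x\Big], $$
where $\bar F$ is the tail of $S_0$. We claim that, uniformly over such sites,
\begin{equation}\label{DEG3}
 \deg x=(1+o(1))N\varphi(G_x)+o(k).
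\end{equation}
By (\ref{LONG}) a far neighbour of $x$ has $q_y\geq q_*-3\epsilon$. By (\ref{WIN}), all but $o(k)$
of these neighbours have $G_y\in\Omega_{30\epsilon}$. They then satisfy
$|U_y|,|\Theta_{xy}|\leq30\epsilon\ell$, by (\ref{CROSS}), and the condition in (\ref{LINK}).
Conversely, a far site with these properties is a neighbour unless $S_y>(q_*+\epsilon_0)\ell$, which
holds for only $o(k)$ sites. Given $G_x$, the pair $(\sigma_y,S_y)$ is independent of
$(U_y,\Theta_{xy})$, and $\bar F(s+o(1))\sim\bar F(s)$. So Lemma \ref{TAIL}(iii) gives (\ref{DEG3}).

Combining (\ref{DEG3}) with (\ref{UP}), (\ref{WIN}) and Lemma \ref{TAIL}(iii), we obtain for some
$\eta=\eta(\epsilon)>0$
\begin{align*}
 n(wk)&\leq(1+o(1))N\,\Prob\big(G_0\in\Omega_{\epsilon/2},\ \varphi(G_0)\geq(w-o(1))\varpi\big)
        +kT^{-\eta},\\
 n(w'k)&\geq(1-o(1))N\,\Prob\big(G_0\in\Omega_{\epsilon},\ \varphi(G_0)\geq(w'+o(1))\varpi\big)
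        -kT^{-\eta}.
\end{align*}
Now add a constant $t$ to $S_0$, keeping $\sigma_0$ and $G_0^\perp$ fixed. This maps
$\Omega_{\epsilon/2}$ into $\Omega_\epsilon$ and multiplies the density of $S_0$ by
$(1+o(1))e^{-bt}$. By (\ref{XI}), and because $(\log\bar F)'=-b+o(1)$ at arguments of order $\ell$,
it multiplies $\varphi$ by $e^{(b+O(\epsilon))t}$. For $t=b^{-1}\log(w'/w)+C\epsilon$, with $C$
depending on $w$ and $w'$, the shift therefore maps the first event above into the second. Hence
$$ n(w'k)\geq(1-O(\epsilon))\frac{w}{w'}\,n(wk)-O(kT^{-\eta}). $$
The last term is negligible by (\ref{SIZE}). Exchanging $w$ and $w'$ and letting $\epsilon\to0$
shows that $n(w'k)/n(wk)\to w/w'$.

\paragraph{Completing the proof of Theorem \ref{TWO}}
By (\ref{SIZE}) the network has at least $k^2T^{-o(1)}$ edges. We show that each of the following
three classes contains at most $k^2T^{-c}$ edges, with $c$ depending on $\epsilon$.

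{\it Edges between close sites.} By (\ref{SHORT}) and Lemma \ref{DISC}, a site has at most
$T^{(1-\rho)(1+\min(q_x,q_*))+o(1)}$ close neighbours. By Lemma \ref{TAIL}, the sum of these bounds
has expectation at most
$$ N\max_{0\leq q\leq q_*}T^{(1-\rho)(1+q)-bq+o(1)}=T^{a+\max(1-\rho,\,1-\kappa\rho)+o(1)}. $$
This is at most $k^2T^{-c}$, because $a>1-\rho+2\kappa\rho$ and $a>a_c$.

{\it Edges between sites which are neither close nor far.} By (\ref{LONG}) each has an end with
$q_x\geq q_*-o(1)$. So there are at most $kT^{1+o(1)}$ of them.

{\it Edges between far sites with $G_x\notin\Omega_\epsilon$ at one end.} Since $\log\vartheta$ is
strictly concave, there is $\epsilon_1>0$ such that $\vartheta(q_x)\vartheta(q_y)\geq\rho^2-o(1)$
implies either $q_x+q_y\geq2q_*+\epsilon_1$ or $|q_x-q_*|\leq\epsilon/3$. In the second case
$|U_x|\geq\epsilon\ell/2$, and still $q_x+q_y\geq2q_*-o(1)$. By independence and Lemma
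\ref{TAIL}(ii), each case has probability at most $\varpi^2T^{-c}$ for a given pair.

By Markov's inequality, almost all edges therefore join far sites with
$G_x,G_y\in\Omega_\epsilon$. Since $\epsilon$ is arbitrary, (\ref{HUB}) completes the proof. $\Box$

\paragraph{Remarks}
The exponent $2$ comes from the symmetry of the correlation in its two arguments. Giving a hub one
more unit of power in its slowest mode makes it rarer by the factor $e^{b}$. It also lowers by one
unit the power required of its partners, which multiplies its degree by the same factor. The value
of $b$, the threshold and the potential all cancel.

\subsection{Proof of Theorem \ref{ISING}}
Let $\mu$ be the Gibbs measure and ${\cal E}$ the Dirichlet form of the dynamics. Let $m_R$ be the
magnetisation at the centre of a box of radius $R$ with plus boundary condition. For
$\beta\leq\beta_c$ the spontaneous magnetisation vanishes (Yang, 1952), so $m_R\to0$.

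Let $f$ be $\varsigma_x$ or $\varsigma_x\varsigma_y$, and let $\Delta$ be the union of the boxes of
radius $R$ around $x$ and $y$. Write a bar for conditional expectation given the spins outside
$\Delta$. Couple the measure in $\Delta$ under any boundary condition monotonically with the plus
measure. The two spins at $x$ then differ with probability at most $m_R$, and likewise at $y$. Hence
$|\bar f-\mu f|\leq8m_R$.

The dynamics in $\Delta$ has spectral gap bounded below in terms of $R$ and $\beta$ only. So, for
$\mu g^2=1$,
$$ \big|\mu[(f-\bar f)g^2]\big|=\big|\mu[(f-\bar f)(g^2-\bar g^2)]\big|
   \leq4\|g-\bar g\|_{L_2(\mu)}\leq C_R\,{\cal E}(g,g)^{1/2}. $$
Thus $\theta\mu[(f-\mu f)g^2]-{\cal E}(g,g)\leq8m_R|\theta|+C_R^2\theta^2$ for all real $\theta$.
The Feynman--Kac bound for reversible processes, see Appendix 1 in Kipnis \& Landim (1999), gives
$$ \E\exp\Big(\theta\int_0^T\big(f(\varsigma(t))-\mu f\big)dt\Big)
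   \leq\exp\big(T(8m_R|\theta|+C_R^2\theta^2)\big). $$
Given $\epsilon>0$, choose $R$ with $8m_R\leq\epsilon/2$ and then take $|\theta|$ small. It follows
that the time average of $f$ is within $\epsilon$ of $\mu f$ outside an event of probability
$2e^{-c'T}$, uniformly in $x,y$. If $N\leq e^{c'T/3}$, a union bound shows that
$r_{xy}=\mu(\varsigma_x\varsigma_y)+O(\epsilon)$ for all pairs, with probability tending to one.

Finally, $|\mu(\varsigma_0\varsigma_x)|\leq m_R$ when $x$ lies outside the box of radius $R$. So
these numbers tend to $0$, and their distance from $\rho$ is bounded below. Taking $\epsilon$ small
enough completes the proof. $\Box$

\subsection{Proof of Lemma \ref{SPECK}}
The kernel is square integrable, so $\cK$ is Hilbert--Schmidt. For $f\in\cH$ let
$\Phi(s):=\int_0^sf$, extended by $0$ outside $[0,1]$. The Fourier transform of $-\log|s|$ equals
$\pi/|\omega|$ away from $0$, whence
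$$ 0\leq\langle f,\cK f\rangle=\frac12\int_\R|\omega|\,|\hat\Phi(\omega)|^2d\omega
   \leq\pi\|\Phi\|\,\|f\|. $$
If $f$ is orthogonal to $\cos(\pi js)$ for $1\leq j<i$, its cosine expansion shows that
$\|\Phi\|\leq\|f\|/(\pi i)$. The min-max principle gives $\lambda_i\leq1/i$. For $f(s)=s-1/2$ we
have $\|f\|^2=1/12$ and
$$ \langle f,\cK f\rangle=-\frac16\int_0^1(1-3r+2r^3)\log r\,dr=\frac1{16}. $$
Hence $\lambda_1\geq3/4>1/2\geq\lambda_2$. $\Box$

\paragraph{References}
\begin{description}
 \item {\sc Andres, S.} (2014) Invariance principle for the random conductance model with dynamic
   bounded conductances, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 50}, 352-374.
 \item {\sc Antal, T., Droz, M., Gy\"orgyi, G., R\'acz, Z.} (2001) $1/f$ noise and extreme value
   statistics, {\it Phys. Rev. Lett.} {\bf 87}, 240601.
 \item {\sc Armstrong, S., Dario, P.} (2022) Quantitative hydrodynamic limits of the Langevin
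   dynamics for gradient interface models, arXiv:2203.14926.
 \item {\sc Bialonski, S., Wendler, M., Lehnertz, K.} (2011) Unraveling spurious properties of
   interaction networks with tailored random networks, {\it PLoS ONE} {\bf 6}, e22826.
 \item {\sc Caldarelli, G., Capocci, A., De Los Rios, P., Mu\~noz, M.A.} (2002) Scale-free networks
   from varying vertex intrinsic fitness, {\it Phys. Rev. Lett.} {\bf 89}, 258702.
 \item {\sc Cantwell, G.T., Liu, Y., Maier, B.F., Schwarze, A.C., Serv\'an, C.A., Snyder, J.,
   St-Onge, G.} (2020) Thresholding normally distributed data creates complex networks,
   {\it Phys. Rev. E} {\bf 101}, 062302.
 \item {\sc Chatterjee, S.} (2009) Fluctuations of eigenvalues and second order Poincar\'e
   inequalities, {\it Probab. Theory Related Fields} {\bf 143}, 1-40.
 \item {\sc Delmotte, T., Deuschel, J.-D.} (2005) On estimating the derivatives of symmetric
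   diffusions in stationary random environment, with applications to $\nabla\phi$ interface model,
   {\it Probab. Theory Related Fields} {\bf 133}, 358-390.
 \item {\sc Egu\'iluz, V.M., Chialvo, D.R., Cecchi, G.A., Baliki, M., Apkarian, A.V.} (2005)
   Scale-free brain functional networks, {\it Phys. Rev. Lett.} {\bf 94}, 018102.
 \item {\sc Fraiman, D., Balenzuela, P., Foss, J., Chialvo, D.R.} (2009) Ising-like dynamics in
   large-scale functional brain networks, {\it Phys. Rev. E} {\bf 79}, 061922.
 \item {\sc Funaki, T., Spohn, H.} (1997) Motion by mean curvature from the Ginzburg-Landau
   $\nabla\phi$ interface model, {\it Comm. Math. Phys.} {\bf 185}, 1-36.
 \item {\sc Giacomin, G., Olla, S., Spohn, H.} (2001) Equilibrium fluctuations for $\nabla\varphi$
   interface model, {\it Ann. Probab.} {\bf 29}, 1138-1172.
 \item {\sc Hero, A., Rajaratnam, B.} (2012) Hub discovery in partial correlation graphs,
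   {\it IEEE Trans. Inform. Theory} {\bf 58}, 6064-6078.
 \item {\sc Hlinka, J., Hartman, D., Palu\v{s}, M.} (2012) Small-world topology of functional
   connectivity in randomly connected dynamical systems, {\it Chaos} {\bf 22}, 033107.
 \item {\sc Kipnis, C., Landim, C.} (1999) {\it Scaling Limits of Interacting Particle Systems},
   Springer.
 \item {\sc Masuda, N., Boyd, Z.M., Garlaschelli, D., Mucha, P.J.} (2023) Introduction to
   correlation networks: interdisciplinary approaches beyond thresholding, arXiv:2311.09536.
 \item {\sc Nualart, D.} (2006) {\it The Malliavin Calculus and Related Topics}, Second Ed.,
   Springer.
 \item {\sc Pal, H., Seligman, T.H., Escobar, J.V.} (2018) Correlation networks from random walk
   time series, arXiv:1805.11812.
 \item {\sc Piekniewski, F., Schreiber, T.} (2008) Spontaneous scale-free structure of spike flow
   graphs in recurrent neural networks, {\it Neural Networks} {\bf 21}, 1530-1536.
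 \item {\sc Pisier, G.} (1986) Probabilistic methods in the geometry of Banach spaces, in:
   {\it Probability and Analysis}, Lecture Notes in Mathematics {\bf 1206}, 167-241, Springer.
 \item {\sc Schreiber, T.} (2008) Spectra of winner-take-all stochastic neural networks,
   arXiv:0810.3193.
 \item {\sc Yang, C.N.} (1952) The spontaneous magnetization of a two-dimensional Ising model,
   {\it Phys. Rev.} {\bf 85}, 808-816.
 \item {\sc Yule, G.U.} (1926) Why do we sometimes get nonsense-correlations between time-series?
   {\it J. Roy. Statist. Soc.} {\bf 89}, 1-63.
\end{description}

\end{document}
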